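# Reciprocity Bounds for Center-Outward Lorenz Functions

Claude

*Autonomous unpublished manuscript*

### How much of one population fits into the middle class of another

**Abstract.** The center-outward Lorenz function of $\mathbf Y$ with respect to $\mathbf X$, introduced by Hallin and Mordant, compares two populations through the part of one that falls in the "middle class" of the other. We determine how far such comparisons can contradict each other. For absolutely continuous distributions on $\mathbb R^d$ and middle classes of order $u$, the two population shares left outside add up to at least
$$D_d(u)=\int_u^1(1-u/r)^{d-1}\,\mathrm dr .$$
For $d\ge2$ this bound is sharp, even among smooth positive densities on a cube. With three attributes, each of two countries can have 97% of its population in the central half of the other; with one attribute, the limit is 75%. For $d\geq2$, any number of populations, and one fixed order per population, we identify the closure of the set of all possible shares. It is described by the linear ordering polytope of random utility theory. The bounds and the examples carry over to relative Lorenz functions, up to a factor $M$ when the attributes take values in $[1,M]$.

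**Keywords:** center-outward quantiles; Lorenz functions; middle class; intransitivity; linear ordering polytope.

## 1. Introduction

### 1.1. Middle classes and the comparison of populations

Hallin and Mordant (2022) define the middle class of order $u$ of a multivariate population $\mathbf X$ as its center-outward quantile region $\mathbb C_{\mathbf X}(u)$, a set of probability $u$. One of the concepts they build on it is new even in dimension one. This is the Lorenz function of $\mathbf Y$ with respect to $\mathbf X$,
$$L_{\mathbf Y/\mathbf X\pm}(u)=\mathbb E\big[\mathbf Y\,\mathbb 1\{\mathbf Y\in\mathbb C_{\mathbf X}(u)\}\big],$$
which is intended for comparing two countries or social groups.

If nearly all of $\mathbf Y$ lies in the middle class of $\mathbf X$, one would like to conclude that $\mathbf Y$ is the less dispersed population. That conclusion presupposes that the relation cannot also hold in the opposite direction, nor around a cycle. On the real line, both requirements are met. We determine exactly what is left of them in higher dimension.

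Consider absolutely continuous random vectors $\mathbf X_1,\dots,\mathbf X_k$ in $\mathbb R^d$ and orders $u_1,\dots,u_k\in(0,1)$. Put
$$D_d(u):=\int_u^1\Big(1-\frac ur\Big)^{d-1}\mathrm dr,\qquad 0\le u\le1. \tag{1.1}$$
We prove that there is a random linear ordering $\succ$ of the $k$ populations such that
$$\mathrm P\big[\mathbf X_i\notin\mathbb C_{\mathbf X_j}(u_j)\big]\ \ge\ D_d(u_i)\,\mathrm P[i\succ j]\qquad\text{for all } i\ne j. \tag{1.2}$$
We then prove that, for $d\ge2$, there is no other restriction. Every array of numbers in $[0,1]$ satisfying (1.2) for some random ordering is approached by distributions with smooth positive densities on a cube.

Some reciprocity therefore survives in every dimension, but it is weak: $D_1(1/2)=0.5$, whereas $D_3(1/2)\approx0.057$. Protection against cycles is lost as soon as $d=2$. For every $u$, finitely many bivariate populations can be arranged in a circle so that each has more than 99% of its members in the middle class of the next. As a by-product, we find the sharp upper bound $1-D_d(u)$ for the probability content of the convex hull of a quantile region of order $u$.

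### 1.2. Organisation of the paper

Section 2 reviews related work, and Section 3 sets up the notation. The lower bounds are proved in Section 4 and the matching examples are constructed in Section 5. Section 6 draws the consequences for Lorenz functions and Gini indices, and examines what another reference distribution would change. Section 7 gives numerical illustrations.

## 2. A brief review of two-population comparisons

### 2.1. The single-output case

For continuous univariate distributions, $\mathbb C_X(u)$ and $\mathbb C_Y(u)$ are intervals that leave probability $(1-u)/2$ on each side. The population whose interval reaches further to the right has its whole upper tail outside the other interval. The same holds on the left. Hence
$$\mathrm P[Y\notin\mathbb C_X(u)]+\mathrm P[X\notin\mathbb C_Y(u)]\ge1-u. \tag{2.1}$$
If $X$ and $Y$ are symmetric about zero, the center-outward rank of $Y$ relative to $X$ is distributed as $G_X(G_Y^{-1}(R))$. Here $G_X$ and $G_Y$ are the distribution functions of $|X|$ and $|Y|$, and $R$ is uniform over $[0,1]$. The construction of Section 5 reproduces this formula with $R$ replaced by a stochastically smaller variable.

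### 2.2. The multivariate case: earlier work

Evaluating one population by the central regions of another goes back to the depth-based quality index of Liu and Singh (1993). Measure-transportation-based regions are due to Chernozhukov et al. (2017) and Hallin et al. (2021), and their regularity is studied by Figalli (2018) and del Barrio et al. (2020). Their ability to follow non-convex shapes is one of their original motivations, and it is also what our examples exploit. Fan et al. (2022) propose a different transportation-based Lorenz map, attached to a single population.

Recent work provides limit theorems for empirical potentials and transport functionals (González-Sanz et al., 2026; Kono, 2026). Our question concerns the population quantities themselves. We know of no earlier version of (2.1) for center-outward regions in dimension $d\geq 2$.

The closest argument we know is that of Avella-Medina and González-Sanz (2024), who compute breakdown points by combining monotonicity with the probabilities of cones. We apply monotonicity to all the normal cones of a polytope at once. The underlying decomposition of space is the one behind Steiner's formula (Schneider, 2014, Chapter 4). Our examples use the piecewise affine potentials familiar from semi-discrete transport.

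### 2.3. Random orderings

**Definition 1.** The *linear ordering polytope* $\Pi_k$ is the set of arrays $(\pi_{ij})_{i\ne j}$ of the form $\pi_{ij}=\mathrm P[i\succ j]$, where $\succ$ is a random strict linear ordering of $\{1,\dots,k\}$.

These are the binary choice probabilities compatible with random utility; see Fishburn (1992) for a survey. They satisfy
$$\pi_{12}+\pi_{21}=1\qquad\text{and}\qquad \pi_{12}+\pi_{23}+\dots+\pi_{k1}\ge1 .$$
Condorcet's profile, which gives equal weights to the $k$ cyclic rotations of $1\prec2\prec\dots\prec k$, makes each term of the last sum equal to $1/k$.

## 3. Center-outward quantile regions and Lorenz functions

Write $\mathbb S_d$ for the open unit ball, $\mathcal S_{d-1}$ for the unit sphere, and $\mathrm V$ for the uniform distribution over $\mathcal S_{d-1}$. For a cone $N$ with apex at the origin, $\mathrm V(N)$ stands for $\mathrm V(N\cap\mathcal S_{d-1})$. The support function of a compact set $K$ is $h_K(s):=\max_{x\in K}x\cdot s$.

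The spherical uniform distribution $\mathrm U_d$ has density $f(\|a\|)$, where $f(r)$ is proportional to $r^{1-d}$ on $(0,1)$ and vanishes for $r\ge1$. The function $f$ is nonincreasing. Polar coordinates give, for every Borel cone $N$,
$$\int_N f(t+\|y\|)\,\mathrm dy=\mathrm V(N)\int_0^{1-t}\Big(\frac{r}{t+r}\Big)^{d-1}\mathrm dr=\mathrm V(N)\,D_d(t),\qquad 0\le t\le1. \tag{3.1}$$
The function $D_d$ is continuous and decreases from $D_d(0)=1$ to $D_d(1)=0$. We denote by $W$ a random variable with $\mathrm P[W>t]=D_d(t)$.

By McCann (1995), every distribution $\mathrm P_{\mathbf X}$ on $\mathbb R^d$ is the image of $\mathrm U_d$ under the gradient of a convex function $\psi_{\mathbf X}$ on $\mathbb S_d$. This *potential* is unique up to an additive constant. Extend it to $\overline{\mathbb S}_d$ by lower semicontinuity, and by $+\infty$ elsewhere. Its conjugate $\psi^*_{\mathbf X}$ is convex and 1-Lipschitz on $\mathbb R^d$. We use the standard equivalences
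$$x\in\partial\psi_{\mathbf X}(a)\iff a\in\partial\psi^*_{\mathbf X}(x)\iff a\text{ maximizes }a'\mapsto a'\cdot x-\psi_{\mathbf X}(a').$$

The center-outward distribution function is $\mathbf F_{\mathbf X\pm}:=\nabla\psi_{\mathbf X}^*$, which is defined Lebesgue-a.e. The quantile region of order $u\in(0,1)$ is the compact set
$$\mathbb C_{\mathbf X}(u):=\partial\psi_{\mathbf X}(u\overline{\mathbb S}_d).$$
It has probability $u$ when $\mathbf X$ is absolutely continuous. Using the open ball instead gives a smaller region and affects none of our results.

**Definition 2.** For absolutely continuous $\mathbf X$ and $\mathbf Y$, call $\|\mathbf F_{\mathbf X\pm}(\mathbf Y)\|$ the *cross-rank* of $\mathbf Y$ with respect to $\mathbf X$, and call
$$p_{\mathbf Y/\mathbf X}(u):=\mathrm P[\mathbf Y\notin\mathbb C_{\mathbf X}(u)]=\mathrm P\big[\|\mathbf F_{\mathbf X\pm}(\mathbf Y)\|>u\big]$$
the *exclusion share* of order $u$.

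The relative Lorenz function $\mathcal L_{\mathbf Y/\mathbf X\pm}$ is obtained by dividing $L_{\mathbf Y/\mathbf X\pm}$ componentwise by $\mathbb E\mathbf Y$. If $\mathbf Y$ takes values in $[1,M]^d$, each of its components $\mathcal L$ satisfies
$$M^{-1}p_{\mathbf Y/\mathbf X}(u)\le1-\mathcal L(u)\le M\,p_{\mathbf Y/\mathbf X}(u). \tag{3.2}$$
We therefore work with exclusion shares, and return to Lorenz functions in Section 6.

## 4. Lower bounds

### 4.1. Quantile regions and convex bodies

The proof of (2.1) attaches a tail of probability $(1-u)/2$ to each of the two directions of the line. In dimension $d$, a set of directions of measure $\sigma$ carries a tail of probability at least $\sigma D_d(u)$.

**Proposition 1.** *Let $\mathbf X$ be absolutely continuous on $\mathbb R^d$, $d\ge1$, and let $u\in(0,1)$. For every compact convex set $K$ with nonempty interior,*
$$\mathrm P[\mathbf X\notin K]\ \ge\ D_d(u)\;\mathrm V\big\{s:\ h_{\mathbb C_{\mathbf X}(u)}(s)\ge h_K(s)\big\}. \tag{4.1}$$
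*In particular,*
$$\mathrm P[\mathbf X\in\operatorname{conv}\mathbb C_{\mathbf X}(u)]\le1-D_d(u). \tag{4.2}$$

*Proof.* Write $\psi=\psi_{\mathbf X}$ and $h=h_{\mathbb C_{\mathbf X}(u)}$, and fix $\varepsilon>0$. By compactness, there are distinct points $z_1,\dots,z_m\in\mathbb C_{\mathbf X}(u)$ such that $\max_l z_l\cdot s>h(s)-\varepsilon$ for every unit vector $s$. Choose $b_l$ with $\|b_l\|\le u$ and $z_l\in\partial\psi(b_l)$. The cones
$$N_l:=\{y\neq0:\ z_l\cdot y>z_{l'}\cdot y\ \text{ for all } l'\ne l\}$$
are disjoint and cover $\mathbb R^d$, except for a subset of finitely many hyperplanes through the origin.

The translates $b_l+N_l$ are also disjoint. Indeed, suppose that $b_l+y=b_{l'}+y'$ with $y\in N_l$, $y'\in N_{l'}$, and $l\ne l'$. Monotonicity of $\partial\psi$ would give
$$0\le(z_l-z_{l'})\cdot(b_l-b_{l'})=(z_l-z_{l'})\cdot(y'-y)<0 .$$

Let $\Sigma:=\{s\in\mathcal S_{d-1}:h(s)\ge h_K(s)+\varepsilon\}$, and let $N'_l$ consist of the elements of $N_l$ with direction in $\Sigma$. Take $a=b_l+ts\in\mathbb S_d$, with $t>0$ and $s\in N_l\cap\Sigma$, at which $\psi$ is differentiable. Monotonicity again yields
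$$\nabla\psi(a)\cdot s\ge z_l\cdot s>h(s)-\varepsilon\ge h_K(s),$$
so that $\nabla\psi(a)\notin K$. Since $f$ is nonincreasing and $\|b_l+y\|\le u+\|y\|$, it follows from (3.1) that
$$\mathrm P[\mathbf X\notin K]\ge\sum_l\mathrm U_d(b_l+N_l')\ge\sum_l\int_{N'_l}f(u+\|y\|)\,\mathrm dy=D_d(u)\,\mathrm V(\Sigma).$$
Letting $\varepsilon\downarrow0$ gives $\mathrm P[\mathbf X\notin K]\ge D_d(u)\mathrm V\{h>h_K\}$.

To include ties, apply this inequality to $K_\gamma:=x_0+\gamma(K-x_0)$, where $x_0$ is interior to $K$ and $0<\gamma<1$. We have $h_{K_\gamma}<h_K$ on the sphere. Moreover, $\mathrm P[\mathbf X\notin K_\gamma]\to\mathrm P[\mathbf X\notin K]$ as $\gamma\uparrow1$, because the boundary of $K$ is Lebesgue-null. This proves (4.1).

For (4.2), take $K=\operatorname{conv}\mathbb C_{\mathbf X}(u)$. This set has positive Lebesgue measure, hence nonempty interior. $\square$

### 4.2. Reciprocity inequalities

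For $k\geq 2$ and $\mathbf u=(u_1,\dots,u_k)\in(0,1)^k$, define the compact set
$$\mathcal A_d(\mathbf u):=\Big\{(p_{ij})_{i\ne j}:\ \text{for some }\pi\in\Pi_k,\ \ D_d(u_i)\,\pi_{ij}\le p_{ij}\le1\ \text{ for all } i\ne j\Big\}.$$

**Proposition 2.** *Let $\mathbf X_1,\dots,\mathbf X_k$ be absolutely continuous on $\mathbb R^d$, $d\ge1$. Then $\big(p_{\mathbf X_i/\mathbf X_j}(u_j)\big)_{i\ne j}$ belongs to $\mathcal A_d(\mathbf u)$. In particular, for two absolutely continuous populations and all $u,u'\in(0,1)$,*
$$\frac{p_{\mathbf Y/\mathbf X}(u)}{D_d(u')}+\frac{p_{\mathbf X/\mathbf Y}(u')}{D_d(u)}\ \ge\ 1. \tag{4.3}$$

*Proof.* Let $h_i$ be the support function of $\mathbb C_{\mathbf X_i}(u_i)$, and let $\mathbf S\sim\mathrm V$. Declare $i\succ j$ when $h_i(\mathbf S)>h_j(\mathbf S)$, and break ties by the indices. Proposition 1, with $K=\operatorname{conv}\mathbb C_{\mathbf X_j}(u_j)$, gives
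$$p_{\mathbf X_i/\mathbf X_j}(u_j)\ge\mathrm P[\mathbf X_i\notin K]\ge D_d(u_i)\,\mathrm V\{h_i\ge h_j\}\ge D_d(u_i)\,\mathrm P[i\succ j].$$
Inequality (4.3) follows from $\pi_{12}+\pi_{21}=1$. $\square$

For $d=1$ and $u=u'$, inequality (4.3) is (2.1).

## 5. Extremal populations

Fix $M>1$. Denote by $\mathcal P_M$ the class of distributions on $[1,M]^d$ whose density is infinitely differentiable and bounded away from zero on that cube.

**Definition 3.** An array $(\mu_{ij})_{i\ne j}$ of distributions on $[0,1]$ is *attainable* if there is a sequence of $k$-tuples $(\mathbf X_1,\dots,\mathbf X_k)$, with distributions in $\mathcal P_M$, along which $\|\mathbf F_{\mathbf X_j\pm}(\mathbf X_i)\|$ converges in law to $\mu_{ij}$ for all $i\ne j$.

Weak convergence is metrizable, so limits of attainable arrays are attainable.

The construction places all populations on interlaced clusters near the vertices of one polytope. Each population has very little mass on the clusters of the others. We use that small mass to control the ranks it assigns to them.

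### 5.1. From finite configurations to smooth densities

A *configuration* consists of a finite set $Z\subset\mathbb R^d$, a partition $Z=Z_1\cup\dots\cup Z_k$, and, for each $j\le k$ and $z\in Z$, an affine function $\ell_{jz}$ with gradient $z$. Its *cells* are the open sets
$$C_j(z):=\{a\in\mathbb S_d:\ \ell_{jz}(a)>\ell_{jz'}(a)\ \text{ for all } z'\ne z\}.$$
The cells do not change if all the $\ell_{jz}$ are multiplied by a positive constant, or if one linear function is added to all of them. We may therefore always assume that $Z$ lies in the interior of $[1,M]^d$.

**Proposition 3.** *Consider such a configuration, and suppose that a point $b_{jz}\in C_j(z)$ is given for every $j$ and every $z\in Z\setminus Z_j$. For each $\varepsilon>0$, there exist $\mathbf X_1,\dots,\mathbf X_k$ with distributions in $\mathcal P_M$, and disjoint open balls $O_z$ of equal radii centered at the points $z\in Z$, such that*

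*(i) $\mathrm P[\mathbf X_j\in O_z]\ge\mathrm U_d(C_j(z))-\varepsilon$ for $z\in Z_j$;*

*(ii) $\partial\psi^*_{\mathbf X_j}(x)\subset b_{jz}+\varepsilon\mathbb S_d$ for $z\notin Z_j$ and $x\in O_z$.*

*Proof.* For $\eta>0$, define on $\overline{\mathbb S}_d$ the convex function
$$\psi_j(a):=\max\Big\{\max_{z\in Z_j}\ell_{jz}(a),\ \max_{z\notin Z_j}\big[\ell_{jz}(a)+\eta\|a-b_{jz}\|^2\big]\Big\},$$
and let $\mathrm P_j$ be the image of $\mathrm U_d$ under $\nabla\psi_j$. This gradient lies within $4\eta$ of $Z$ almost everywhere. Thus $\mathrm P_j$ is supported in the interior of the cube when $\eta$ is small.

If $z\in Z_j$ and $a\in C_j(z)$, then $\nabla\psi_j(a)=z$ for all small $\eta$. By Fatou's lemma,
$$\mathrm P_j(\{z\})\ge\mathrm U_d(C_j(z))-\varepsilon/2 \tag{5.1}$$
for all small $\eta$.

If $z\notin Z_j$, then $\psi_j(a)-\ell_{jz}(a)\ge\eta\|a-b_{jz}\|^2$ for all $a$. Since $b_{jz}\in C_j(z)$, the left-hand side vanishes at $a=b_{jz}$ when $\eta$ is small. Hence
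$$b_{jz}\ \text{ is the only maximizer of }\ a\mapsto a\cdot z-\psi_j(a)\ \text{ over }\overline{\mathbb S}_d. \tag{5.2}$$
Fix $\eta$ so that all these properties hold.

Mollifying $\mathrm P_j$ and mixing it with a vanishing proportion of the uniform distribution on the cube produces $\mathrm P_{j,n}\in\mathcal P_M$ that converge weakly to $\mathrm P_j$. Normalize their potentials by $\psi_{j,n}(0)=\psi_j(0)$. These potentials are equi-Lipschitz on $\overline{\mathbb S}_d$, so every subsequence has a uniformly convergent subsequence. Along the latter, the gradients converge almost everywhere (Rockafellar, 1970, Theorem 24.5). The limit is therefore a potential of $\mathrm P_j$, and it equals $\psi_j$ by uniqueness. Thus $\psi_{j,n}\to\psi_j$ uniformly.

Let $z\notin Z_j$. Suppose that, along a subsequence, $x_n\to z$ and $a_n\in\partial\psi_{j,n}^*(x_n)$. By uniform convergence, every limit point of $(a_n)$ maximizes $a\cdot z-\psi_j(a)$. Hence $a_n\to b_{jz}$ by (5.2). It follows that (ii) holds for sufficiently small fixed balls $O_z$ and all large $n$. For these balls, (i) follows for large $n$ from (5.1) and the portmanteau theorem. $\square$

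### 5.2. Prescribing the cross-ranks

**Proposition 4.** *Let $d\ge2$. Let $G=(G_1,\dots,G_k)$ be a random $k$-tuple of increasing homeomorphisms of $[0,1]$ that takes finitely many values and is independent of $W$. Denote by $\lambda_{ij}$ the law of $G_j(G_i^{-1}(W))$. If $\mu_{ij}$ is a distribution on $[0,1]$ that stochastically dominates $\lambda_{ij}$ for every $i\ne j$, then $(\mu_{ij})_{i\ne j}$ is attainable. In particular, $(\lambda_{ij})_{i\neq j}$ is attainable.*

*Proof.* **Step 1: thin cones.** Fix an integer $n\ge2$ and a finite set $\mathcal V\subset\mathcal S_{d-1}$ that comes within distance $1/n$ of every unit vector. For $v\in\mathcal V$, let
$$N_v:=\{a:\ a\cdot v\ge a\cdot v'\ \text{ for all }v'\in\mathcal V\}.$$
These polyhedral cones partition $\mathbb R^d$ up to a null set, and $v$ is interior to $N_v$. Every unit vector in $N_v$ is within $1/n$ of $v$. Consequently,
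$$y\cdot v\ge\kappa\|y\|\quad\text{for }y\in N_v,\qquad\text{where }\kappa:=1-1/(2n^2).$$
Because $d\geq 2$, we also have $\max_v\mathrm V(N_v)\to0$ as $n\to\infty$.

Let $E_v$ be the set of inner normals $e$ to the facets of $N_v$, normalized by $v\cdot e=1$. For $a\in\mathbb R^d$, put
$$c_v(a):=\max\{t:\ a-tv\in N_v\}=\min_{e\in E_v}a\cdot e=\min_{v'\ne v}\frac{a\cdot(v-v')}{1-v\cdot v'}. \tag{5.3}$$
Then $\{c_v\ge t\}=tv+N_v$, and $\{c_v>0\}$ is the interior of $N_v$.

For $y\in N_v$ and $t\ge0$,
$$t+\kappa\|y\|\le\|tv+y\|\le t+\|y\|.$$
Apply $f$, integrate over $N_v$, and use (3.1). For $\mathbf U\sim\mathrm U_d$, this gives
$$D_d(t)\le\mathrm P\big[c_v(\mathbf U)\ge t\ \big|\ \mathbf U\in N_v\big]\le\kappa^{-d}D_d(t),\qquad0\le t\le1. \tag{5.4}$$

Assign to each $v$ one of the possible values $G^v$ of $G$. Since $\max_v\mathrm V(N_v)\to0$, this can be done so that the total $\mathrm V$-measure of the cones receiving a given value tends to the probability of that value. Let $\mathbf v$ index the cone that contains $\mathbf U$. By (5.4),
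$$\big(G^{\mathbf v},c_{\mathbf v}(\mathbf U)\big)\ \text{ converges in law to }\ (G,W)\quad\text{as }n\to\infty. \tag{5.5}$$

**Step 2: a configuration.** Keep $n$ fixed. For $1\le\alpha\le n$ and $1\le i\le k$, write $l=l(\alpha,i):=(\alpha-1)k+i$. For every $v$, $j$, and $\alpha$, cut the interval
$$J^v_{j\alpha}:=\Big(G_j^v\big(\tfrac{\alpha-1}n\big),\ G_j^v\big(\tfrac\alpha n\big)\Big)$$
into $k$ consecutive nonempty open intervals $I^v_{j,l(\alpha,1)},\dots,I^v_{j,l(\alpha,k)}$. Choose them so that all but the $j$th have length at most $\delta$, where $\delta>0$ will tend to zero.

Let $\Theta_j^v:\mathbb R\to\mathbb R$ be the continuous piecewise affine function that vanishes at $0$ and has slope $1/l$ on $I^v_{jl}$, with its first and last pieces extended to half-lines. It is concave and satisfies $|\Theta_j^v(c)|\le|c|$. We can write
$$\Theta_j^v(c)=\min_l\,(c/l+\gamma^v_{jl})$$
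for suitable constants $\gamma^v_{jl}$. The minimum is attained at $l$ alone when $c\in I^v_{jl}$.

For small $\tau>0$ and $e\in E_v$, define
$$z=z(v,\alpha,i,e):=v-\tau e/l,\qquad \ell_{jz}(a):=a\cdot z-\tau\gamma_{jl}^v,\qquad l=l(\alpha,i).$$
These points are distinct for small $\tau$: the point $z$ is then close to $v$, and $z\cdot v=1-\tau/l$ determines $l$. Let $Z_i$ consist of the points with third label $i$.

For $z=z(v,\alpha,i,e)$ and small $\tau$, we claim that
$$C_j(z)\supset\big\{a\in\mathbb S_d:\ a\cdot e\in I^v_{jl},\ \ a\cdot e<a\cdot e'\ \text{ for all }e'\in E_v\setminus\{e\}\big\}. \tag{5.6}$$
Let $a$ belong to the right-hand side. Among the points with first label $v$, the largest value of the affine functions at $a$ is
$$a\cdot v-\tau\Theta_j^v(c_v(a)),$$
and it is attained only at $z$. The same formula gives the largest value for any other first label $v'$.

Set $\Delta:=\min(1-v'\cdot v'')>0$, where the minimum is over distinct $v',v''\in\mathcal V$. Since $c_v(a)>0$, we have $a\cdot(v-v')>0$ for all $v'\ne v$. The last expression in (5.3) shows that
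$$0<c_v(a)\le\frac{a\cdot(v-v')}\Delta\qquad\text{and}\qquad0<-c_{v'}(a)\le\frac{a\cdot(v-v')}\Delta .$$
The second bound uses $a\cdot v''\le a\cdot v$ for all $v''$. Thus the value for $v$ exceeds the value for $v'$ by at least $(1-2\tau/\Delta)\,a\cdot(v-v')$. This proves (5.6) for $\tau<\Delta/2$.

**Step 3: masses and available ranks.** For $z=z(v,\alpha,i,e)$, define
$$m_z:=\mathrm U_d\big\{a:\ a\cdot e\in J^v_{i\alpha},\ \ a\cdot e<a\cdot e'\text{ for all }e'\in E_v\setminus\{e\}\big\},\qquad\beta_{jz}:=G_j^v(\alpha/n).$$
Then $\sum_{z\in Z_i}m_z=1$ and $m_z\le\mathrm V(N_v)$. By (5.6) and the choice of the intervals,
$$\liminf_{\delta\to0}\mathrm U_d(C_i(z))\ge m_z\qquad\text{for }z\in Z_i. \tag{5.7}$$

Since $d\ge2$, the facet of $N_v$ with normal $e$ has a nonzero relative interior point $y$. It satisfies $y\cdot e=0$ and $y\cdot e'>0$ for $e'\ne e$. By (5.6), the cell $C_j(z)$ contains every point of $\mathbb S_d$ of the form
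$$cv+ty,\qquad c\in I_{jl}^v,\quad t>0 .$$
The norm of this point is continuous in $t$. It tends to $c<\beta_{jz}$ as $t\downarrow0$, and to infinity as $t\to\infty$. Hence $C_j(z)$ contains points with norm arbitrarily close to any prescribed $r_{jz}\in[\beta_{jz},1]$. The same rays show that $m_z>0$.

Use such points as the $b_{jz}$ in Proposition 3. Let $\delta$, $\varepsilon$, and the errors in the norms tend to zero. By (5.7) and $\sum_{z\in Z_i}m_z=1$, we conclude that
$$\Big(\sum_{z\in Z_i}m_z\,\delta_{r_{jz}}\Big)_{i\ne j}\ \text{ is attainable whenever all } r_{jz}\in[\beta_{jz},1], \tag{5.8}$$
where $\delta_r$ denotes the Dirac mass at $r$. The numbers $r_{jz}$, $z\in Z_i$, can be chosen separately for each pair $(i,j)$.

**Step 4: passage to the limit.** Fix $i\ne j$. The distribution $\sum_{z\in Z_i}m_z\delta_{\beta_{jz}}$ is the law of
$$G_j^{\mathbf v}\Big(n^{-1}\big\lceil n\,(G_i^{\mathbf v})^{-1}(c_{\mathbf v}(\mathbf U))\big\rceil\Big).$$
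By (5.5), it converges weakly to $\lambda_{ij}$ as $n\to\infty$.

List $Z_i$ in increasing order of $\beta_{jz}$, and cut $(0,1)$ into consecutive intervals of lengths $m_z$. Let $q_z$ be the midpoint of the interval of $z$, and let $z(q)$ be the point whose interval contains $q$. Denote by $Q_\lambda$ and $Q_\mu$ the quantile functions of $\lambda_{ij}$ and $\mu_{ij}$, and set
$$r_{jz}:=\max\{\beta_{jz},Q_\mu(q_z)\}.$$
For almost every $q$, weak convergence gives $\beta_{jz(q)}\to Q_\lambda(q)$. Since $\max_z m_z\to0$, we also have $Q_\mu(q_{z(q)})\to Q_\mu(q)$ for almost every $q$. As $Q_\lambda\le Q_\mu$, it follows that $r_{jz(q)}\to Q_\mu(q)$ almost everywhere. The attainable arrays (5.8) therefore converge to $(\mu_{ij})_{i\ne j}$. $\square$

**Remark 1.** For $d\ge2$, the same examples show that (4.2) is sharp. Take $k=2$, let $G_1$ and $G_2$ be the identity, and put $r_{jz}=\beta_{jz}$. The point $z(v,\alpha,2,e)$ lies on the segment joining $z(v,\alpha,1,e)$ and $z(v,\alpha+1,1,e)$.

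If $(\alpha+1)/n<u$ and the errors in Step 3 are small enough, the balls around the two endpoints are contained in $\mathbb C_{\mathbf X_2}(u)$. The ball around the middle point then lies in the convex hull of that region. By (5.4), the total of the weights $m_z$ of these middle points tends to $1-D_d(u)$.

### 5.3. The exact range of exclusion shares

**Proposition 5.** *Let $d\ge2$, $k\ge2$, and $\mathbf u\in(0,1)^k$. The closure of the set of arrays $\big(p_{\mathbf X_i/\mathbf X_j}(u_j)\big)_{i\ne j}$ generated by absolutely continuous distributions is $\mathcal A_d(\mathbf u)$. The closure is the same if the distributions are restricted to $\mathcal P_M$, for any $M>1$.*

*Proof.* One inclusion is Proposition 2. For the other, take $p\in\mathcal A_d(\mathbf u)$ and a random ordering with $p_{ij}\ge D_d(u_i)\mathrm P[i\succ j]$. Let $\sigma_i\in\{1,\dots,k\}$ be the position of $i$, so that $i\succ j$ means $\sigma_i>\sigma_j$.

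Fix $0<t_0<t_1<\dots<t_{k+1}<1$ and $0<\varepsilon<\min_i\min(u_i,1-u_i)$. Let $G_i$ be the increasing piecewise linear homeomorphism of $[0,1]$ determined by
$$G_i(t_0)=u_i-\varepsilon,\qquad G_i(t_{\sigma_i})=u_i,\qquad G_i(t_{\sigma_i+1})=1-\varepsilon .$$
If $w\le u_i-\varepsilon$, then $G_i^{-1}(w)\le t_0<t_{\sigma_j}$. If $j\succ i$ and $w\le1-\varepsilon$, then $G_i^{-1}(w)\le t_{\sigma_i+1}\le t_{\sigma_j}$. In both cases, $G_j(G_i^{-1}(w))\le u_j$. The laws $\lambda_{ij}$ of Proposition 4 therefore satisfy
$$\lambda_{ij}\big((u_j,1]\big)\le D_d(u_i-\varepsilon)\,\mathrm P[i\succ j]+D_d(1-\varepsilon). \tag{5.9}$$
They have no atoms, because $W$ has none.

Let $\mu_{ij}$ be a mixture of $\lambda_{ij}$ and $\delta_1$ that gives $(u_j,1]$ the probability
$$p'_{ij}:=\max\big\{p_{ij},\ \lambda_{ij}((u_j,1])\big\}.$$
It stochastically dominates $\lambda_{ij}$ and has no atom at $u_j$. By Proposition 4, the array $p'$ is a limit of arrays of exclusion shares generated by $\mathcal P_M$. By (5.9) and the continuity of $D_d$, we have $p'\to p$ as $\varepsilon\downarrow0$. $\square$

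**Remark 2.** The extremal densities are smooth and positive, but they are strongly multimodal, and their bounds are not uniform along the approximating sequence. Under shape constraints such as log-concavity, stronger inequalities may hold.

## 6. Lorenz functions, Gini indices, and the choice of a reference

### 6.1. Relative Lorenz functions and Gini indices

The Gini index of $\mathbf Y$ with respect to $\mathbf X$ of Hallin and Mordant (2022) is
$$G_{\mathbf Y/\mathbf X\pm}:=\frac2{\sqrt d}\int_0^1\big\|(u,\dots,u)'-\mathcal L_{\mathbf Y/\mathbf X\pm}(u)\big\|\,\mathrm du .$$

**Proposition 6.** *Let $d\ge2$, $k\ge2$, $\mathbf u\in(0,1)^k$, and $\varepsilon>0$.*

*(i) If $\mathbf X_1,\dots,\mathbf X_k$ are absolutely continuous with values in $[1,M]^d$, there is $\pi\in\Pi_k$ such that, for all $i\ne j$, every component of $\mathcal L_{\mathbf X_i/\mathbf X_j\pm}(u_j)$ is at most $1-D_d(u_i)\pi_{ij}/M$.*

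*(ii) For every $p\in\mathcal A_d(\mathbf u)$ and all $M>1$ close enough to one, there are distributions in $\mathcal P_M$ such that, for all $i\ne j$, every component of $\mathcal L_{\mathbf X_i/\mathbf X_j\pm}(u_j)$ is within $\varepsilon$ of $1-p_{ij}$.*

*(iii) For all $M>1$ close enough to one, there are distributions in $\mathcal P_M$ such that, for all $i\ne j$, every component of $\mathcal L_{\mathbf X_i/\mathbf X_j\pm}$ is uniformly within $\varepsilon$ of $1-D_d$ on $(0,1)$, and*
$$\big|G_{\mathbf X_i/\mathbf X_j\pm}-(1-1/d)\big|\le2\varepsilon .$$

*Proof.* Parts (i) and (ii) follow from Propositions 2 and 5, together with (3.2).

For (iii), apply Proposition 4 with every $G_i$ equal to the identity. All cross-ranks then converge in law to $W$. Since $D_d$ is continuous, the exclusion shares converge uniformly to $D_d$, and (3.2) gives the first claim. The second follows from $D_d(u)\le1-u$ and
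$$\int_0^1D_d(u)\,\mathrm du=\int_0^1\!\!\int_0^r(1-u/r)^{d-1}\,\mathrm du\,\mathrm dr=\frac1{2d}, \tag{6.1}$$
which give $2\int_0^1|u-1+D_d(u)|\,\mathrm du=1-1/d$. $\square$

The limiting curve in (iii) lies strictly above the diagonal on $(0,1)$. In the limit, every population thus appears more central than every other, at all orders at once.

**Remark 3.** Integrate (4.3) along $u'=u$ and use (6.1). Together with the examples in (iii), this gives, for $d\geq 2$,
$$\frac1{2d}\ \le\ \inf\Big(\mathbb E\|\mathbf F_{\mathbf X\pm}(\mathbf Y)\|+\mathbb E\|\mathbf F_{\mathbf Y\pm}(\mathbf X)\|\Big)\ \le\ \frac1d,$$
where the infimum is over absolutely continuous pairs. For identically distributed populations, the sum equals one. Proposition 5 is exact for one order per population; we have determined neither this infimum nor the set of all attainable curves.

### 6.2. Other reference distributions

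Can the bound be improved by replacing $\mathrm U_d$? Consider a reference density $f(\|a\|)$ on $\mathbb S_d$, with $f$ positive and nonincreasing on $(0,1)$. Let $R$ be the norm of a vector with that density, and let $r(u)$ be the $u$-quantile of $R$. The region of order $u$ is now $\partial\psi(r(u)\overline{\mathbb S}_d)$.

**Proposition 7.** *For $d\ge2$ and any such reference, Propositions 2 and 5 hold with $D_d(u)$ replaced by*
$$D^f(u):=\mathbb E\big[(1-r(u)/R)_+^{\,d-1}\big].$$
*For every $u\in(0,1)$, we have $D^f(u)<1-u$, and the supremum of $D^f(u)$ over these references is $1-u$.*

*Proof.* Set $f=0$ on $[1,\infty)$. Identity (3.1) then holds with $D_d(t)$ replaced by $\mathbb E[(1-t/R)_+^{d-1}]$, which is continuous in $t$ and decreases from one to zero. The proofs in Sections 4 and 5 use only this identity, spherical symmetry, and the positivity and monotonicity of $f$. They therefore apply with the radii $r(u_i)$ in place of $u_i$.

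The strict inequality follows from $\mathrm P[R>r(u)]=1-u$. Finally, let $R$ be the $\beta$th power of a uniform variable, with $\beta\ge1/d$. Then $f(r)$ is proportional to $r^{1/\beta-d}$, and
$$D^f(u)=\int_u^1\big(1-(u/t)^\beta\big)^{d-1}\mathrm dt .$$
This increases to $1-u$ as $\beta\to\infty$. $\square$

No reference of this kind restores the univariate inequality (2.1), but references that concentrate at the origin come arbitrarily close. Bogachev and Kolesnikov (2009) use the same radial powers, with $\beta\to\infty$, to construct a transport with convex level sets. In the opposite direction, the Lebesgue uniform distribution over the ball ($\beta=1/d$) gives the smaller constant $(1-u^{1/d})^d$.

## 7. Numerical examples

### 7.1. Mutual inclusion

By (4.3), two populations cannot both have a share larger than $1-D_d(u)/2$ in each other's middle class of order $u$. For $d\ge2$, Proposition 5 with a uniformly random ordering shows that this share can be approached by all pairs among any finite number of populations. Table 1 gives its values.

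| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| $u=0.2$ | 0.600 | 0.761 | 0.842 | 0.891 | 0.923 |
| $u=0.5$ | 0.750 | 0.923 | 0.972 | 0.989 | 0.995 |

*Table 1. The bound $1-D_d(u)/2$ on the share that each of two populations can have in the other's middle class.*

We have $D_d(u)\le(1-u)^d$, and $D_d(c/d)\to\int_0^1e^{-c/r}\,\mathrm dr>0$ for fixed $c>0$. Hence, as $d\to\infty$, mutual inclusion in middle classes of order $u_d$ can be asymptotically complete if and only if $d\,u_d\to\infty$.

### 7.2. Cycles

For $k$ absolutely continuous populations arranged in a circle, Proposition 2 gives
$$p_{\mathbf X_1/\mathbf X_2}(u)+p_{\mathbf X_2/\mathbf X_3}(u)+\dots+p_{\mathbf X_k/\mathbf X_1}(u)\ \ge\ D_d(u).$$
When $d=1$, the ordering in its proof depends on only two equally likely directions. One of the $k$ terms is then at least $(1-u)/2$, however large $k$ is.

When $d\ge2$, Condorcet's profile and Proposition 5 make all the terms arbitrarily close to $D_d(u)/k$. With three attributes, there are therefore six populations, each of which has more than 99% of its members in the central half of the next.
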